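# What the average density of roots determines for real Gaussian generalized polynomials and series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mezincescu, Bessis, Fournier, Mantica and Aaron computed the average density of roots of $P=\phi+\sum_{k=1}^n c_kf_k$, with holomorphic $\phi,f_k$ of real type and real Gaussian $c_k$. We show that their formula cannot be reduced to fewer data. If $2\le n<\infty$ and $\phi,f_1,\dots,f_n$ span at least three dimensions, then, among finite sums, the density of complex roots on any open set determines $n$ and the law of $P$ up to a nonrandom factor. For infinite series in the unit disc this rigidity fails. For every $\Gamma>0$, the series $\Gamma(1-z^2)^{-1/2}+\sum_{k\ge0}c_kz^k$ has exactly the densities of complex and real roots of a centered Gaussian series. The same holds for every deterministic part that is small in a weighted $\ell^1$ norm. We also construct centered series with equal densities of complex roots and different densities of real roots. Finally, the universal scaling density of monic algebraic polynomials, with parameter $\lambda>0$, is not a local limit of centered Gaussian ensembles.

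## I. Introduction

Let $\Omega\subset\mathbb C$ be a domain symmetric about the real axis, and let

$$P(z)=\phi(z)+\sum_{k=1}^{n}c_kf_k(z),\qquad 2\le n\le\infty. \tag{1.1}$$

The $c_k$ are independent real standard Gaussian variables. The functions $\phi,f_k$ are holomorphic and of real type, meaning $f(\bar z)=\overline{f(z)}$. We call $P$ a *generalized polynomial* if $n<\infty$ and the $f_k$ are linearly independent. We call it a *series* if $n=\infty$, the $f_k$ are not all proportional, and $\sum|f_k|^2$ converges locally uniformly. Either one is *homogeneous* if $\phi\equiv0$.

The average densities of complex and real roots are given by the Kac–Rice expressions

$$\mathcal D(z)=p_z(0)\,\mathbb E\{|P'(z)|^2\mid P(z)=0\},\qquad \mathcal D_0(x)=p_x(0)\,\mathbb E\{|P'(x)|\mid P(x)=0\}.$$

Here $p_z$ is the planar probability density of $P(z)$. It exists on a dense open set, whose points we call *regular*. Similarly, $p_x$ is the density of the real variable $P(x)$, defined where its variance is positive.

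Edelman and Kostlan [2] computed $\mathcal D_0$, and Shepp and Vanderbei [3] computed $\mathcal D$ for homogeneous algebraic polynomials. Mezincescu *et al.* [1] treated all generalized polynomials. Their formulas differ from the homogeneous ones by exponential and error-function factors, and approach them in the limit of high disorder. Related formulas appear in [4–6].

For the inverse problem, the closest result is due to Sodin [7], who builds on Calabi [8]. If the coefficients are *complex* Gaussian and $\phi\equiv0$, the average distribution of roots determines $P$ in law up to a nonrandom factor, for finite and infinite $n$ alike. Antezana, Marzo and Olsen [9] proved a real version for the centered series attached to de Branges spaces. Sodin's argument recovers the covariance by exponentiating the potential of the roots. When $\phi\not\equiv0$, that potential mixes the mean and the covariance transcendentally, and the argument does not separate them.

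We ask whether the formulas of [1] can be improved by dropping part of their data, for instance by absorbing $\phi$ into the covariance. The answer depends on whether $n$ is finite.

In Section III we derive both densities from the probability that $P(x)$ and $P(y)$ have opposite signs. In Section IV we use this to show that for finite $n$ nothing can be dropped.

**Theorem 1.** *Let $P_1,P_2$ be generalized polynomials on $\Omega$, with $2\le n_1,n_2<\infty$. Suppose that the functions $\phi,f_k$ of $P_1$ span a space of dimension at least three. If the two densities of complex roots agree on a nonempty open set, then $n_1=n_2$, and $P_2$ has the law of $gP_1$ for a nonrandom meromorphic function $g$.*

Thus $\mathcal D$ alone fixes $\mathcal D_0$ and all correlations of the roots, apart from nonrandom roots. If $\phi\not\equiv0$, no homogeneous polynomial with any finite number of terms has the same $\mathcal D$. The dimension condition is needed, since $\mathcal D\equiv0$ for both $c_1+c_2z$ and $c_1+2c_2z$.

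In Section V we show that for series the deterministic part can be absorbed exactly, even at arbitrarily low disorder.

**Theorem 2.** *On the unit disc let $P(z)=\phi(z)+\sum_{k\ge0}c_kz^k$, where either*

*(a) $\phi(z)=\Gamma(1-z^2)^{-1/2}$ with any $\Gamma>0$, or*

*(b) $\phi(z)=\sum\phi_kz^k$ with real $\phi_k$ and $\sum(2k+1)|\phi_k|\le\frac12$.*

*Then some homogeneous series $G$ on the disc has the same $\mathcal D$ and the same $\mathcal D_0$ as $P$. In case (a) the root sets of $P$ and $G$ nevertheless have mutually singular laws.*

For series, the complex roots also cease to determine the real ones.

**Theorem 3.** *For each $0\le b\le\frac13$ there is a homogeneous series on the unit disc with*

$$\mathcal D(z)=\frac{4|\operatorname{Im}z|}{\pi(1-|z|^2)^3},\qquad \mathcal D_0(x)=\frac1\pi\Big(\frac1{1-x^2}+b\Big).$$

In these examples every nonreal point is regular and the variance is positive on $(-1,1)$. Hence $\mathcal D$ and $\mathcal D_0$ account for all the roots.

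Section VI concerns the universal function found in [1] for monic algebraic polynomials near the unit circle,

$$\mathcal U_\lambda(\xi)=-\frac1\pi\frac{d}{d\xi}\Big\{\Big(\frac1\xi-\frac1{e^\xi-1}\Big)\exp\Big[-\frac{\lambda\xi}{1-e^{-\xi}}\Big]\Big\}. \tag{1.2}$$

Here the deterministic part cannot be absorbed, although $n\to\infty$.

**Theorem 4.** *Let $\lambda>0$ and $\vartheta\in\mathbb R$. There is no sequence of homogeneous polynomials or series $G_n$ on $\mathbb C$ such that the expected root measure of $\zeta\mapsto G_n(e^{i\vartheta+\zeta/n})$ converges vaguely on $\mathbb C$ to $\mathcal U_\lambda(2\operatorname{Re}\zeta)\,d^2\zeta$.*

The Appendix contains two algebraic lemmas of a classical kind.

## II. Notation

Subscripts $z,w$ denote partial derivatives, and subscripts $1,2$ distinguish two random functions. A *covariance* is a kernel

$$K(z,w)=\sum_k f_k(z)f_k(w)$$

with $f_k$ of real type and $\sum|f_k|^2$ locally uniformly convergent. Sums and products of covariances are covariances. So is $\sum a_jK^j$ with $a_j\ge0$, provided $K(z,\bar z)$ stays below the radius of convergence.

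Put $\sigma(z)=\sqrt{K(z,z)}$ and

$$\gamma=(f_k/\sigma)_k,\qquad m=\phi/\sigma,\qquad r(z,w)=\gamma(z)\cdot\gamma(w),$$

where the dot product is bilinear. Outside a discrete set, real points $x_0$ satisfy $\sigma(x_0)>0$ and $\gamma'(x_0)\ne0$. We write $U$ for a sufficiently small disc centered at such a point. When two functions are compared, the same $U$ serves for both.

Since $2(1-r)=(\gamma(z)-\gamma(w))\cdot(\gamma(z)-\gamma(w))$, on $U^2$ we have $1-r^2=(w-z)^2\delta^2$. The function $\delta$ is holomorphic, symmetric and zero-free, with $\delta(x,x)=|\gamma'(x)|$ and $\delta(z,\bar z)>0$. Define

$$\theta=\arcsin\big((w-z)\delta\big),\qquad t(z,w)=\frac{m(w)-m(z)\cos\theta}{\sin\theta}. \tag{2.1}$$

Both are holomorphic on $U^2$. The function $\theta$ is antisymmetric, $\cos\theta=r$, and $t(x,x)=m'(x)/|\gamma'(x)|$. We shall repeatedly use the symmetry in $z,w$ of

$$2Q=m(z)^2+t(z,w)^2=\frac{m(z)^2+m(w)^2-2r\,m(z)m(w)}{1-r^2}. \tag{2.2}$$

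Finally, $E(t)=\int_0^te^{-s^2/2}\,ds$ and $I(s)=\int_1^\infty e^{-su}\,du/u$.

## III. Average density of roots and changes of sign

In this section $n$ may be finite or infinite.

### A. The probability of opposite signs

For real $x<y$ put

$$\Theta(x,y)=\pi\,\mathbb P\{P(x)P(y)<0\}.$$

This depends only on $a=m(x)$, $b=m(y)$ and $\theta=\arccos r(x,y)$. For $0<\theta<\pi$, the classical formulas for the bivariate normal law [10] give

$$\partial_a\Theta=-e^{-a^2/2}E(t),\qquad \partial_\theta\Theta=e^{-Q},\qquad \Theta|_{a=b=0}=\theta. \tag{3.1}$$

The first follows by conditioning on $P(x)=0$. The second holds because the derivative of a quadrant probability with respect to the correlation is, up to sign, the density at the corner.

Integrating along the segment from $(0,0)$ to $(a,b)$ yields

$$\Theta(z,w)=\theta(z,w)-V\big(m(z),t(z,w)\big)+V\big(m(w),t(w,z)\big), \tag{3.2}$$

$$V(a,t)=at\iint_{0<s'<s<1}e^{-(a^2s^2+t^2s'^2)/2}\,ds'\,ds.$$

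This extends $\Theta$ to an antisymmetric holomorphic function on $U^2$. By (3.1),

$$\Theta_z=e^{-m(z)^2/2}\big[\theta_ze^{-t^2/2}-m'(z)E(t)\big], \tag{3.3}$$

$$\Theta_{zw}=e^{-Q}B,\qquad B=\theta_{zw}-\big(t\theta_z+m'(z)\big)t_w. \tag{3.4}$$

### B. Complex roots

Let $Y=(P(z),P(w))^T$ have mean $\mu$ and bilinear covariance matrix $\Sigma$, and put $\Delta=\det\Sigma$. Let $\mathbf a,\mathbf b$ be the bilinear covariances of $Y$ with $P'(z)$ and $P'(w)$. The functions $Q=\frac12\mu^T\Sigma^{-1}\mu$, which agrees with (2.2), and

$$R=K_{zw}-\mathbf a^T\Sigma^{-1}\mathbf b+\big(\phi'(z)-\mathbf a^T\Sigma^{-1}\mu\big)\big(\phi'(w)-\mathbf b^T\Sigma^{-1}\mu\big)$$

are holomorphic on $\Omega^2\setminus\{\Delta=0\}$. When $z,w$ are real, and also when $w=\bar z$, Gaussian regression gives $R=\mathbb E\{P'(z)P'(w)\mid Y=0\}$.

For $w=\bar z$, the vector $Y$ is the image of $(\operatorname{Re}P(z),\operatorname{Im}P(z))$ under a matrix of determinant $-2i$. Thus $z$ is regular exactly when $\Delta(z,\bar z)\neq0$, and the formula of [1] takes the form

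$$\pi\mathcal D(z)=\frac{e^{-Q}R}{\sqrt{-\Delta}}\,(z,\bar z). \tag{3.5}$$

For real $x<y$ in $U$ we differentiate the sign correlation, a device used for real zeros in [11]:

$$\mathbb E\{\operatorname{sgn}P(x)\operatorname{sgn}P(y)\}=1-2\Theta/\pi.$$

Replace $\operatorname{sgn}$ by its convolution with a narrow Gaussian. As the width tends to zero, the mixed derivative of the left side converges locally uniformly to $4R$ times the density of $Y$ at the origin. Therefore

$$\Theta_{zw}=-\frac{e^{-Q}R}{\sigma(z)\sigma(w)\sin\theta}, \tag{3.6}$$

first for real arguments and then on $U^2$ by continuation. At $w=\bar z$ with $\operatorname{Im}z>0$, the denominator equals $-i\sqrt{-\Delta}$. Hence

$$\pi\mathcal D(z)=i\,\Theta_{zw}(z,\bar z),\qquad z\in U,\ \operatorname{Im}z>0. \tag{3.7}$$

The function $J=e^{-2Q}R^2/\Delta$ continues $\Theta_{zw}^2$ to $\Omega^2\setminus\{\Delta=0\}$, and $\pi^2\mathcal D(z)^2=-J(z,\bar z)$. A holomorphic function of $(z,w)$ is determined by its values on an open piece of $\{w=\bar z\}$, and $\Omega^2\setminus\{\Delta_1\Delta_2=0\}$ is connected. Consequently the following are equivalent:

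- $\mathcal D_1=\mathcal D_2$ on a nonempty open set;
- $\mathcal D_1=\mathcal D_2$ at all common regular points;
- $\Theta_{1,zw}=\Theta_{2,zw}$ on $U^2$.

### C. Real roots

At a real point, $P/\sigma$ has unit variance. Its derivative is independent of it, with mean $m'$ and variance $|\gamma'|^2$. With $t=m'/|\gamma'|$, the Kac–Rice expression and (3.3) give

$$\pi\mathcal D_0(x)=e^{-m^2/2}\big[|\gamma'|e^{-t^2/2}+m'E(t)\big]=-\Theta_z(x,x). \tag{3.8}$$

An antisymmetric function with vanishing mixed derivative has the form $\ell(w)-\ell(z)$. So $\mathcal D$ determines $\Theta$ up to such a term, and $\mathcal D_0$ determines $\ell'$. *On $U$, the pair $(\mathcal D,\mathcal D_0)$ and the function $\Theta$ determine each other.*

In the homogeneous case $\Theta=\theta$, so the two densities together determine $r$. This is the real counterpart of Sodin's theorem.

## IV. Recovering a generalized polynomial from its complex roots

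We now prove Theorem 1. By Section III B, $\Theta_{1,zw}=\Theta_{2,zw}$.

We first check that this function is not identically zero. Suppose $\mathcal D\equiv0$ for $P=P_1$. At a regular point $z$, every realization of $P$ that vanishes at $z$ then has zero derivative there. These realizations span all real combinations of $\phi,f_k$ that vanish at $z$.

Choose such a real combination $h$, not required to vanish, which is independent of $f_1,f_2$. On a disc where $f_1/f_2$ is finite and nonreal, write $h(z)=a(z)f_1(z)+b(z)f_2(z)$ with smooth real $a,b$. The preceding remark gives $h'=af_1'+bf_2'$. Hence $f_1\,da+f_2\,db=0$, so $a$ and $b$ are constant, a contradiction. Thus

$$B_1\not\equiv0,\qquad B_2\not\equiv0. \tag{4.1}$$

It suffices to prove that, after replacing $P_2$ by $-P_2$ if necessary,

$$m_1=m_2,\qquad r_1=r_2. \tag{4.2}$$

Indeed, the vectors $\gamma_i(x)$ span $\mathbb R^{n_i}$. Equality of their scalar products gives $n_1=n_2$ and $\gamma_2=O\gamma_1$ with $O$ orthogonal. The theorem then holds on $U$ with $g=\sigma_2/\sigma_1$. This $g$ is the ratio of a basis function of $P_2$ to a combination of those of $P_1$, so it is meromorphic on $\Omega$, and the identities extend to $\Omega$.

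Let $\mathcal A$ be the ring of finite sums $\sum a_j(z)b_j(w)$ with $a_j,b_j$ meromorphic on $U$, and let $\mathcal L$ be its field of fractions. Since $n_i<\infty$, we have $r_i\in\mathcal A$.

**Lemma A.** *If $h\in\mathcal L$ is nonzero and both $h$ and $1/h$ are integral over $\mathcal A$, then $h=a(z)b(w)$. If $h$ is also symmetric and constant on the diagonal, it is constant.*

We treat the homogeneous case first, since it needs only this lemma.

### A. Homogeneous polynomials

Let $m_1=m_2=0$. Then $\theta_2=\theta_1+\ell(w)-\ell(z)$. If $\ell$ is nonconstant,

$$\sin\theta_1=\frac{r_1\cos(\ell(w)-\ell(z))-r_2}{\sin(\ell(w)-\ell(z))}\in\mathcal L.$$

So $e^{\pm i\theta_1}$ belong to $\mathcal L$, and they are the roots of $T^2-2r_1T+1$. Lemma A gives $\theta_{1,zw}=0$, contrary to (4.1). Hence $\ell$ is constant and (4.2) holds.

### B. Extension of the identity to an algebraic variety

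The basis functions may themselves involve exponentials and error functions, so we cannot compare the terms of (3.3) directly. We remove this difficulty by passing to a Zariski closure, in the spirit of Ax [12].

Let $X\subset\mathbb C^N$ be the Zariski closure of the curve

$$\mathbf h(z)=\big(\gamma_i(z),\gamma_i'(z),m_i(z),m_i'(z)\big)_{i=1,2},\qquad z\in U.$$

It is irreducible, and $\mathbf h(z)$ is a smooth point of $X$ for $z$ outside a discrete set. Choose such a $z_0$, and $w_0\ne z_0$, with $B_1B_2\ne0$ at $(z_0,w_0)$. Let $X_0$ be a small neighborhood of $\mathbf h(z_0)$ in $X$, identified with a ball by a coordinate projection. Let $U_0$ be a small disc about $w_0$.

*An algebraic holomorphic function $F$ on $X_0$ that vanishes along the curve near $\mathbf h(z_0)$ vanishes identically.* Otherwise $F$ satisfies a polynomial equation whose constant term is a polynomial not identically zero on $X$. That polynomial would vanish on the whole curve, contrary to the definition of $X$.

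The quantities $r=\gamma(z)\cdot\gamma(w)$, $\sin\theta=\sqrt{1-r^2}$, $\theta_z=-\gamma'(z)\cdot\gamma(w)/\sin\theta$ and $t$ depend on $z$ only through $\mathbf h(z)$. Replace $\mathbf h(z)$ by a general point $\omega\in X_0$, keeping the branch of the square root. Denote the resulting extensions of $t_i,\theta_{i,z},m_i',B_i$ by $t_i,\eta_i,\nu_i,B_i$.

These functions are holomorphic on $X_0\times U_0$, with $B_1B_2\neq0$. For fixed $w$, they and their $w$-derivatives are algebraic in $\omega$. By construction,

$$\partial_w\big[\eta_ie^{-t_i^2/2}-\nu_iE(t_i)\big]=B_ie^{-t_i^2/2}. \tag{4.3}$$

Consider

$$C=(B_1/B_2)\,e^{-(t_1^2-t_2^2)/2}. \tag{4.4}$$

On the curve, (3.4) gives $C=e^{(m_1(z)^2-m_2(z)^2)/2}$. Thus $C_w/C$ vanishes along the curve. It is algebraic in $\omega$, so it vanishes on $X_0\times U_0$. Hence $C=C(\omega)$ does not depend on $w$.

Let $\mathcal E$ be the ring of finite sums $\sum a_je^{b_j}$, where $a_j,b_j$ are algebraic functions on $X_0$, with $a_j$ meromorphic and $b_j$ holomorphic.

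**Lemma B.** *(i) If $b$ and $e^b$ are both algebraic, then $b$ is constant.*

*(ii) Let $\tau_0,\dots,\tau_p$ be holomorphic and algebraic on $X_0$. Suppose $\tau_0$ is nonconstant and $\tau_j^2\not\equiv\tau_0^2$ for $j\ge1$. Then $E(\tau_0)+\sum_{j\ge1}\kappa_jE(\tau_j)\notin\mathcal E$ for all constants $\kappa_j$.*

Divide (4.4) at $w$ by (4.4) at $w_0$ and apply (i). Returning to the curve and continuing analytically, we obtain

$$\partial_z\partial_w(t_1^2-t_2^2)=0\quad\text{on }U^2. \tag{4.5}$$

### C. Constant normalized means

Let $m_1,m_2$ be constants, not both zero. Then $t_i^2=m_i^2(1-r_i)/(1+r_i)$. The function $t_1^2-t_2^2$ is symmetric and vanishes on the diagonal, so by (4.5) it is zero. This reads

$$(m_1^2-m_2^2)(1-r_1r_2)=(m_1^2+m_2^2)(r_1-r_2).$$

If $m_1^2\ne m_2^2$, put $k=(m_1^2+m_2^2)/(m_1^2-m_2^2)$. Both $m_i$ are nonzero because $t_1^2=t_2^2$, so $|k|>1$. The identity becomes

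$$(k-r_1)(k+r_2)=k^2-1\neq0.$$

Lemma A makes $r_1$ constant, which is false. Hence $m_1^2=m_2^2$ and $r_1=r_2$, proving (4.2).

### D. Nonconstant normalized means

We first show that *if $m=m_i$ is nonconstant, then neither $t_z$ nor $t_w$ vanishes identically*.

Suppose $t_w\equiv0$. By symmetry $2Q$ is a constant $s^2>0$. For real $x$ write $m(x)=s\cos\alpha(x)$ and $t=-s\sin\alpha(x)$, with $\alpha$ continuous. Then (2.1) gives $m(y)=s\cos(\alpha(x)+\theta(x,y))$. Hence $\alpha(x)+\theta(x,y)$ is independent of $x$, and $\theta_{zw}=0$. This gives $B\equiv0$, contrary to (4.1).

Suppose $t_z\equiv0$, and write $a=m(z)$, $b=m(w)$. By symmetry $2Q=a^2+b^2+k$ for a constant $k$. Equation (2.2) becomes

$$k\,r^{-2}+2ab\,r^{-1}=a^2+b^2+k.$$

Whether or not $k=0$, this makes $1/r$ integral over $\mathcal A$. By Lemma A, $r$ is constant, again a contradiction.

Now assume that $m_1$ is nonconstant. This loses no generality, since (4.1) is symmetric in the two polynomials. For $w,w'\in U_0$ put

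$$\Lambda_i=E\big(t_i(\cdot,w)\big)-E\big(t_i(\cdot,w')\big).$$

Integrating (4.3) from $w'$ to $w$, and using that $C$ is independent of $w$, we get

$$\Lambda_1-\kappa\Lambda_2\in\mathcal E,\qquad \kappa=C\nu_2/\nu_1. \tag{4.6}$$

Choose first $w'$ and then $w$ outside discrete sets. By the claim just proved, we can arrange that for each $i$ with $m_i$ nonconstant, $t_i(\cdot,w)$ is nonconstant and its square differs from both $t_1(\cdot,w')^2$ and $t_2(\cdot,w')^2$. Lemma B(ii) then gives $\Lambda_i\notin\mathcal E$ for these $i$. In particular $\kappa\not\equiv0$, so $m_2$ is nonconstant too.

Apply a partial derivative $\partial$ in $\omega$ to (4.6). Since $\partial\Lambda_i\in\mathcal E$, we get $(\partial\kappa)\Lambda_2\in\mathcal E$. By (4.4), $\partial\kappa$ is an algebraic function times a single exponential, so it is either zero or invertible in $\mathcal E$. As $\Lambda_2\notin\mathcal E$, it is zero. Thus $\kappa$ is constant.

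We can now apply Lemma B(ii) to (4.6), with $\tau_0=t_1(\cdot,w)$. The square of $\tau_0$ must coincide with the square of another argument, and the only remaining candidate is $t_2(\cdot,w)$. Therefore $t_1^2=t_2^2$ on $U^2$.

It follows that $2(Q_1-Q_2)=m_1(z)^2-m_2(z)^2$, which by symmetry is a constant $k$. On the curve, $\kappa=e^{k/2}m_2'/m_1'$, so $m_2$ is an affine function of $m_1$. Together with $m_1^2-m_2^2=k$, this forces $m_2=\pm m_1$.

Choose the sign of $P_2$ so that $m_1=m_2=m$. The values on the diagonal then show that $t_1=t_2$. With $p_i=\tan(\theta_i/2)$, $a=m(z)$ and $b=m(w)$, we have $2t_i=(b-a)/p_i+(a+b)p_i$. Hence

$$(p_1-p_2)\big[(a+b)p_1p_2-(b-a)\big]=0.$$

The bracket is not identically zero, because $p_1p_2$ vanishes to second order on the diagonal and $b-a$ only to first order. So $p_1=p_2$. This proves (4.2) and Theorem 1. ∎

## V. Different series with the same density of roots

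By Section III, a homogeneous series has the same densities as $P$ if its normalized covariance is $\cos\Theta$. The task is to prove that $\cos\Theta$ is a covariance. For the noise $\sum_{k\ge0}c_kz^k$ put $\rho(z)=\sqrt{1-z^2}$. Then

$$m=\rho\phi,\qquad \cos\theta=\frac{\rho(z)\rho(w)}{1-zw},\qquad \sin\theta=\frac{w-z}{1-zw}. \tag{5.1}$$

### A. A deterministic part of arbitrary strength

In Theorem 2(a), $m\equiv\Gamma$. For $-1<x<y<1$ put $p=\tan(\theta/2)\in(0,1)$. Then $Q=\Gamma^2(1+p^2)/2$, and (3.1) gives

$$\Theta=\Psi(p)=\int_0^p\psi(q)\,dq,\qquad \psi(q)=\frac{2e^{-\Gamma^2(1+q^2)/2}}{1+q^2}.$$

Since $\Gamma>0$, we have $\Psi(1)<\pi/2$. Thus $A_0=\cos\Psi(1)$ lies in $(0,1)$.

Put $v=1-p^2$. Let $\mathcal C$ be the cone of functions $\sum a_jv^j$ on $0\le p\le1$ with $a_j\ge0$ and $\sum a_j<\infty$. It is closed under products, and it contains $\psi=2e^{-\Gamma^2}e^{\Gamma^2v/2}/(2-v)$. Define a positive operator by

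$$(Tu)(p)=\int_p^1\psi(q)\int_0^q\psi(s)u(s)\,ds\,dq=\int_p^1q\,\psi(q)\int_0^1(\psi u)(sq)\,ds\,dq.$$

It preserves $\mathcal C$, because

$$1-s^2q^2=(1-s^2)+s^2(1-q^2),\qquad \int_p^1q(1-q^2)^j\,dq=\frac{v^{j+1}}{2j+2}.$$

For $u=\cos\Psi$, direct integration gives $u=A_0+Tu$. Since $0<u\le1$, we have $Tu=u-A_0\le(1-A_0)u$, and so $T^lu\to0$. Therefore $u=A_0\sum_{l\ge0}T^l1$. By monotone convergence,

$$\cos\Theta=\sum_{j\ge0}A_jv^j,\qquad A_j\ge0,\quad\sum_jA_j=1. \tag{5.2}$$

The function $\Psi^2=p^2\big(\int_0^1\psi(sp)\,ds\big)^2$ is holomorphic in $v$ for $|v|<2$. Hence (5.2) has radius of convergence at least $2$.

Write $z=\tanh\alpha$ and $w=\tanh\beta$, so that the disc corresponds to $|\operatorname{Im}\alpha|<\pi/4$. With $\zeta=\tanh(\alpha/2)$ and $\zeta'=\tanh(\beta/2)$, we have $r=\operatorname{sech}(\beta-\alpha)$ and

$$v=\frac{2r}{1+r}=\operatorname{sech}^2\frac{\beta-\alpha}2=\frac{(1-\zeta^2)(1-\zeta'^2)}{(1-\zeta\zeta')^2}.$$

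Thus $v(z,w)$ is a covariance, with $v(z,z)=1$ and $v(z,\bar z)=\sec^2(\operatorname{Im}\alpha)<2$. So (5.2) is the covariance $K_G$ of a homogeneous series $G$ on the whole disc. Nonreal points are regular, since there $K_G(z,\bar z)>1=K_G(z,z)$. The series $G$ and $P$ have the same $\Theta$, hence the same densities.

To compare the root sets, use the real variable $\alpha$. The function $\rho P$ is $\Gamma$ plus a stationary Gaussian process. Likewise $G=\sqrt{A_0}\,c+G_1$, where $G_1$ is stationary and $c$ is an independent standard Gaussian variable. Both stationary processes have covariances tending to zero, so they are ergodic.

By the ergodic theorem and Rice's formula, the number of real roots per unit length in $\alpha$ converges almost surely. For $P$ the limit is $e^{-\Gamma^2/2}/\pi$. For $G$ it is a positive constant times $\exp[-A_0c^2/(2-2A_0)]$, whose law has no atoms. (Feldheim [5] describes this effect of a spectral atom.) The laws of the root sets are therefore mutually singular, and Theorem 2(a) is proved. ∎

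A similar example shows that Sodin's theorem needs its centering assumption. Let $\chi_k$ be standard complex Gaussian variables. Jensen's formula gives

$$\mathbb E\log\Big|\Gamma+\sum_{k\ge0}\chi_kz^k\Big|^2=\log\Gamma^2+I\big(\Gamma^2(1-|z|^2)\big).$$

The last term has positive Taylor coefficients in $|z|^2$, so its exponential has the form $\sum a_k^2|z|^{2k}$. Taking Laplacians, we see that $\sum a_k\chi_kz^k$ has the same expected root measure.

### B. A weak deterministic part of arbitrary shape

We turn to Theorem 2(b). Let $\|\cdot\|$ be the sum of the absolute values of the Taylor coefficients in $z,w$. This norm is submultiplicative. By (5.1), $t(z,w)=\rho(w)\tau(z,w)$, where

$$\tau=(1-z^2)\frac{\phi(w)-\phi(z)}{w-z}-z\phi(w).$$

The hypothesis gives $\|\phi\|\le\frac12$ and $\|\tau\|\le\frac12$. Hence $\|m^2\|\le\frac12$ and $\|t^2\|\le\frac12$.

Formula (3.2) now reads $\Theta=\theta-\rho(z)\rho(w)W$, where $W$ is an antisymmetric power series with real coefficients and

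$$\|W\|\le\frac12\iint_{0<s'<s<1}e^{(s^2+s'^2)/4}\,ds'\,ds=\Big(\int_0^{1/2}e^{s^2}ds\Big)^2<0.3.$$

Put $\Pi=(1-z^2)(1-w^2)$, so that $\|\Pi\|=4$. The addition formula for the cosine gives

$$\cos\Theta=\frac{\rho(z)\rho(w)}{1-zw}\,M,\qquad M=\cos(\sqrt\Pi\,W)+(w-z)\frac{\sin(\sqrt\Pi\,W)}{\sqrt\Pi}.$$

The power series $M$ is real and symmetric, with $M(z,z)=1$ and

$$\|M-1\|\le\cosh(2\|W\|)-1+\sinh(2\|W\|)<e^{0.6}-1<1.$$

The matrix of Taylor coefficients of $z^jw^k/(1-zw)$ is $S^jS^{*k}$, where $S$ is the shift on $\ell^2$. Hence the coefficient matrix $\mathsf A$ of $M/(1-zw)$ is real and symmetric, and lies within operator distance less than $1$ of the identity. It is therefore positive and invertible.

The functions $g_k(z)=\sum_j(\mathsf A^{1/2})_{jk}z^j$ define a homogeneous series with covariance $M/(1-zw)$ and normalized covariance $\cos\Theta$. Every nonreal point is regular because $\mathsf A$ is invertible. This proves Theorem 2(b). ∎

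### C. Equal complex densities and different real densities

For $0\le b\le\frac13$ put

$$d(z,w)=\frac{w-z}{1-zw}+b(w-z).$$

The identities

$$(w-z)^2=(1-zw)^2-\Pi=3-2zw-(2-z^2)(2-w^2)+\Pi$$

give $d^2=a-L$, where $a=1+2b+3b^2\le2$ and

$$L=\Pi\Big[\frac1{(1-zw)^2}+\frac{2b}{1-zw}-b^2\Big]+2b(1+b)zw+b^2(2-z^2)(2-w^2).$$

The bracket has nonnegative coefficients in $zw$, so $L$ is a covariance. With $u_j=\pi^2(j+\frac12)^2>a$,

$$\cos d=\prod_{j\ge0}\Big(1-\frac a{u_j}+\frac L{u_j}\Big).$$

This is an entire function of $L$ with nonnegative coefficients. Hence $\cos d$ is the covariance of a homogeneous series on the disc. Nonreal points are regular, since there $d(z,\bar z)$ is imaginary and nonzero.

Near the diagonal $\Theta=\theta=d$. We compute

$$d_{zw}=\frac{2(w-z)}{(1-zw)^3},\qquad -d_z(x,x)=\frac1{1-x^2}+b.$$

By continuation $J=d_{zw}^2$ wherever $J$ is defined. The identity $\pi^2\mathcal D^2=-J(z,\bar z)$ and (3.8) give Theorem 3. ∎

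## VI. The universal density of monic algebraic polynomials

We prove Theorem 4. Put $s(\xi)=\xi/(1-e^{-\xi})$. Then (1.2) can be written as

$$\mathcal U_\lambda(2\operatorname{Re}\zeta)=\frac1{4\pi}\nabla^2u,\qquad u(\zeta)=I\big(\lambda s(\zeta+\bar\zeta)\big).$$

The function $I(s)+\log s$ is entire and nonconstant. Since $s(\xi)$ has no zeros, $F(\xi)=\exp I(\lambda s(\xi))$ is holomorphic for $|\xi|<8$, apart from essential singularities at the poles $\pm2\pi i$ of $s$.

Suppose the sequence $G_n$ exists, and regard $G_n$ as a function of $\zeta$. Put

$$k_n(\zeta,\zeta')=\mathbb E\,G_n(\zeta)\overline{G_n(\bar\zeta')},\qquad b_n(\zeta)=\mathbb E\,G_n(\zeta)^2.$$

By Feldheim's formula [5, Theorem 3], the expected root measure is $\frac1{4\pi}\nabla^2u_n$, where

$$u_n=\log\Big(k_n(\zeta,\bar\zeta)+\sqrt{k_n(\zeta,\bar\zeta)^2-|b_n(\zeta)|^2}\Big).$$

Nonrandom zeros, if present, can be factored out before applying the formula.

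On the disc $|\zeta|<4$, multiplying $G_n$ by a zero-free holomorphic function adds an arbitrary harmonic function to $u_n$. Vague convergence of the root measures, cut off outside a larger disc, gives $L^1$ convergence of their logarithmic potentials. We may therefore assume that $u_n\to u$ in $L^1$ on $|\zeta|<4$.

The subharmonic functions $u_n$ are then locally uniformly bounded above. By the Cauchy–Schwarz inequality and Montel's theorem, a subsequence of $k_n,b_n$ converges locally uniformly to holomorphic functions $k,b$. In the limit,

$$F(\zeta+\zeta')^2-2k(\zeta,\zeta')F(\zeta+\zeta')+b(\zeta)\overline{b(\bar\zeta')}=0.$$

This holds first for $\zeta'=\bar\zeta$, and then by continuation whenever $|\zeta|,|\zeta'|<4$ and $\zeta+\zeta'\ne\pm2\pi i$. Taking $\zeta=\zeta'$ near $\pi i$ shows that $F$ is bounded near $2\pi i$, which contradicts its essential singularity there. ∎

## Appendix: The algebraic lemmas

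**Proof of Lemma A.** We use Rosenlicht's theorem [13]: an invertible regular function on a product of irreducible complex varieties is a product of functions on the two factors.

Only finitely many functions of $z$ and of $w$ occur in $h$ and in the two integral equations. They generate two integral domains. After inverting one element in each, these become the coordinate rings of smooth irreducible affine varieties $Y_1,Y_2$. Their tensor product embeds in $\mathcal A$, so $h$ is a rational function on $Y_1\times Y_2$. This variety is smooth, hence normal, so $h$ and $1/h$ are regular on it. Thus $h=a(z)b(w)$.

If $h$ is symmetric, then $h(z,w)^2=h(z,z)h(w,w)$, which gives the last assertion. ∎

**Proof of Lemma B.** The method is Liouville's; see [14]. By restricting to a generic line, we may assume that there is one variable.

(i) Suppose $a=e^b$ is algebraic. On a compact Riemann surface carrying $a$ and $b$, the differential $db=da/a$ has at most simple poles. Hence $b$ has no poles and is constant.

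It follows that exponentials $e^{b_j}$ whose exponents have nonconstant differences are linearly independent over the algebraic functions. Indeed, divide a shortest relation by its first term and differentiate. The resulting shorter relation must be trivial. So the ratio of two terms is constant, contrary to (i).

(ii) Suppose the sum lies in $\mathcal E$. Take $\tau=\tau_0$ as the variable and differentiate. By the independence just proved, we may keep only the terms whose exponent differs from $-\tau^2/2$ by a constant. This gives

$$1+\sum_j\kappa_j'\frac{d\tau_j}{d\tau}=\frac{da}{d\tau}-\tau a.$$

Here $a$ is algebraic, the $\kappa'_j$ are constants, and the sum runs over those $j$ for which $\tau_j^2=\tau^2+k_j$ with a constant $k_j\ne0$.

Take the normalized trace down to $\mathbb C(\tau)$. It commutes with differentiation. It annihilates these $\tau_j$, since $\tau^2+k_j$ is not a square in $\mathbb C(\tau)$. We obtain $1=q'-\tau q$ with $q$ rational. A finite pole of $q$ would produce a pole on the right. A nonzero polynomial $q$ would produce positive degree, and $q=0$ fails as well. ∎
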